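# Counting the Local Minima of Quantile Regression in Location-Scale Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile regression criterion of an ARMA model with asymmetric GARCH (AGARCH) errors is neither smooth nor convex. This paper determines how many local minima it has near a nondegenerate critical point of the population criterion. For a class of location-scale time series, possibly misspecified, this number converges in distribution to a functional of a Poisson hyperplane process with an explicit mean. At a population minimum, the limit is almost surely one if and only if a certain curvature matrix is positive semidefinite. In a correctly specified ARMA-AGARCH model with finite variance, the estimator is, with probability tending to one, the only stationary point in a fixed neighborhood, and iterated linear quantile regression converges to it quadratically. Uniqueness fails with positive limiting probability whenever the long-run violation rate of the fitted quantile differs from its nominal level.

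**MSC2020 subject classifications**: Primary 62M10; secondary 62F12, 60G55, 90C26.

**Abbreviated title**: Local minima of quantile regression

## 1 Introduction

Linear quantile regression is a convex problem, and it has a solution that interpolates as many observations as there are parameters (Koenker and Bassett, 1978). Knight (2008) obtained the limit law of the interpolated covariates. Convexity is lost once the quantile contains a GARCH-type scale. Engle and Manganelli (2004) therefore searched from many starting values, while Xiao and Koenker (2009) and Zheng et al. (2018) designed multi-step estimators that avoid the nonconvex problem. Noh and Lee (2016) showed that a single conditional quantile identifies both the location and the scale of an ARMA-AGARCH model, and proved that the global minimizer of the criterion is asymptotically normal. Their estimates, however, come from a local search started at the Gaussian quasi-maximum likelihood estimate. This raises a question: how many local minima can such a search meet, even when it starts in the right place?

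For smooth losses, a nondegenerate population minimum has exactly one sample minimum nearby (Mei, Bai and Montanari, 2018). For nonsmooth losses, Davis and Drusvyatskiy (2022) and Qi et al. (2022) showed that sample stationary points approach population ones, without counting them. Closest to the present work, Wang, Díaz and Jiang (2026) showed that a benign population landscape need not transfer to a nonsmooth sample criterion. In a model with independent Gaussian measurements, they used Kac–Rice formulas and local limit approximations to study two moments of the number of sample minima near a sphere of population saddle points. A classical limit law for the number of local optima, produced by outliers and not by kinks, is that of Reeds (1985) for the Cauchy likelihood.

This paper adds four things to these results. First, we obtain the limit law of the number of local minima near a nondegenerate population critical point, for dependent data and a general innovation density. Second, we give a necessary and sufficient condition for a population minimum to yield a single sample minimum. Strong convexity of the population criterion is not enough. Third, we verify this condition under the assumptions that Noh and Lee (2016) use for asymptotic normality, and show that an arbitrarily small misspecification can violate it. Finally, we prove that the algorithm of Osborne and Watson (1971) finds the estimator from any consistent start when the model is correct. Its quadratic convergence was known under a hypothesis of strong uniqueness (Jittorntrum and Osborne, 1980), which here becomes a conclusion.

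The quadratic approximation behind asymptotic normality works at the scale $n^{-1/2}$. Local minima are separated by distances of order $n^{-1}$ and lie around a random point. To reach this scale, we prove a local limit theorem for the score, conditionally on all the kinks of the criterion in the relevant region.

Section 2 states the general results, and Section 3 applies them to ARMA-AGARCH models. The proofs are in Appendices A and B.

## 2 Local minima in conditional heteroscedasticity models

### 2.1 An example: a slightly misspecified ARCH(1) fit

Let $\{u_t\}$ be i.i.d. $N(0,1)$, and let
$$Y_t=\mu+(1+Y_{t-1}^2/2)^{1/2}u_t. \tag{1}$$
At a level $\tau\ne1/2$, fit the quantile function
$$q_t(\theta)=\phi_0+\xi\{1+\gamma_{11}((Y_{t-1}-\phi_0)^+)^2+\gamma_{21}((Y_{t-1}-\phi_0)^-)^2\}^{1/2}. \tag{2}$$
The fit is correct when $\mu=0$. For small $\mu\neq0$ it is slightly wrong, because the true scale responds to the lagged observation and not to the lagged residual. In both cases the population criterion is strongly convex near its minimum. Section 3 shows that the nearby sample minimum is asymptotically unique only in the first case.

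Informally, the reason is as follows. Along a line, the slope of the sample criterion jumps upward whenever a residual changes sign. The jumps have size of order one and spacing of order $1/n$. Between them, the slope changes at the rate $\sum_t\{I(Y_t<q_t)-\tau\}\ddot q_t$, where dots denote derivatives in $\theta$. For a correct model, this is a martingale of order $o_p(n)$. Otherwise it can be of order $n$, so the slope can fall between jumps and cross zero repeatedly.

### 2.2 Conditional location-scale models and their criteria

Fix $\varrho\in(0,1)$. Let $\mathbb X$ be the space of sequences with $\|\mathbf x\|=\sum_{k\ge1}\varrho^k|x_k|<\infty$. The data follow
$$Y_t=f(\mathbf X_t)+h(\mathbf X_t)u_t,\qquad \mathbf X_t=(Y_{t-1},Y_{t-2},\ldots), \tag{3}$$
with $f$ and $h$ measurable on $\mathbb X$. Put $\mathcal F_t=\sigma(u_s:s\le t)$. We assume the following.

**(M1)** The $u_t$ are i.i.d. with a bounded continuous density $f_u$, and $\inf h>0$. Moreover, $Y_t$ is a fixed measurable function of $(u_t,u_{t-1},\ldots)$, and $EY_t^2<\infty$.

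**(M2)** If (3) is started at time $0$ from $\mathbf x$ and from $\mathbf x'$ with the same innovations, then $E|Y_t-Y_t'|^2\le C\varrho_1^t\|\mathbf x-\mathbf x'\|^2$ for constants $C$ and $\varrho_1<1$.

Condition (M2) persists when $\varrho$ is increased. It implies a bound of the same form for $E\|\mathbf X_t-\mathbf X_t'\|^2$.

The fitted quantile is $q_t(\theta)=q(\mathbf X_t,\theta)$ with $\theta\in\mathbb R^d$, and it need not be correctly specified. Its observable version $\tilde q_t(\theta)$ replaces $Y_s$ by $0$ for $s\le0$. With $\rho_\tau(e)=e\{\tau-I(e<0)\}$, the criterion is
$$G_n(\theta)=\sum_{t=1}^n\rho_\tau(e_t(\theta)),\qquad e_t(\theta)=Y_t-\tilde q_t(\theta).$$
Its subdifferential $\partial G_n(\theta)$ consists of the vectors $\sum_t(a_t-\tau)\dot{\tilde q}_t(\theta)$, where $a_t=I(e_t(\theta)<0)$ if $e_t(\theta)\ne0$, and $a_t\in[0,1]$ otherwise. A point is *stationary* if $0\in\partial G_n(\theta)$. Every local minimizer is stationary.

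Fix $\theta^*$, and let $\mathcal B_r$ be the closed ball of radius $r$ about it. Write $|\cdot|$ for the Euclidean and operator norms. Let $p_t$ be the conditional density of $Y_t$ given $\mathcal F_{t-1}$, evaluated at $q_t(\theta^*)$. Put
$$g_t=\dot q_t(\theta^*),\qquad \zeta_t(\theta)=\{I(Y_t<q_t(\theta))-\tau\}\dot q_t(\theta),\qquad \zeta_t=\zeta_t(\theta^*).$$

**(N1)** On some ball about $\theta^*$, $q$ is differentiable in $\theta$. For some $m(\mathbf x)=C(1+\|\mathbf x\|)\ge1$, the gradient $\dot q(\mathbf x,\cdot)$ is bounded by $m(\mathbf x)$ and is $m(\mathbf x)^2$-Lipschitz, and
$$|q(\mathbf x,\theta)-q(\mathbf x',\theta)|+|\dot q(\mathbf x,\theta)-\dot q(\mathbf x',\theta)|\le\{m(\mathbf x)+m(\mathbf x')\}\|\mathbf x-\mathbf x'\|.$$

**(N2)** For almost every value $\mathbf x$ of $\mathbf X_t$, there is a symmetric matrix $\ddot q(\mathbf x)$ such that the Lipschitz constant of $\theta\mapsto\dot q(\mathbf x',\theta)-\ddot q(\mathbf x)\theta$ on $\mathcal B_r$ tends to $0$ as $r\to0$ and $\mathbf x'\to\mathbf x$.

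**(N3)** $E\zeta_t=0$, and $H=A+B$ is nonsingular, where
$$A=E[p_tg_tg_t^T],\qquad B=E[\{I(Y_t<q_t(\theta^*))-\tau\}\ddot q(\mathbf X_t)].$$

**(N4)** $p_t>0$ a.s., and $P(\lambda^Tg_t\in\mathbb Z)<1$ for every $\lambda\ne0$.

**(N5)** Either $E|Y_t|^{2+\delta}<\infty$ for some $\delta>0$, or the model is *correct* at $\theta^*$, meaning that $P(Y_t<q_t(\theta^*)\mid\mathcal F_{t-1})=\tau$ a.s.

By dominated convergence, $E\zeta_t$ and $H$ are the gradient and Hessian at $\theta^*$ of the population criterion $\Gamma(\theta)=E\rho_\tau(Y_t-q_t(\theta))$. Thus (N3) says that $\theta^*$ is a nondegenerate critical point. By (N4), $A$ is positive definite. For a correct model $B=0$, so (N3) is automatic.

### 2.3 The asymptotic number of local minima

Let $T_n$ be the number of stationary points of $G_n$ in $\mathcal B_r$. Let $N_n$ be the number of local minimizers among them, and $K_n$ the number of those minimizers with exactly $d$ zero residuals.

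To describe the limit, put $\nu(\cdot)=E[p_tI(g_t\in\cdot)]$. Let $\Pi=\{(y_i,g_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $dy\,\nu(dg)$. For $v,z\in\mathbb R^d$, define
$$\mathbb G_v(z)=v^Tz+\tfrac12z^TBz+\sum_i\int_0^{g_i^Tz}\{I(y_i<s)-I(y_i<0)\}\,ds.$$
Define $T(v),N(v),K(v)$ for $\mathbb G_v$ on $\mathbb R^d$ in the same way, with residuals $y_i-g_i^Tz$. Let $W(v)$ be the fraction of its stationary points that lie in $[0,1)^d$, taken as $0$ if there are none. For a $d\times k$ matrix $\mathbf g=(g_1,\ldots,g_k)$, put
$$\Delta(\mathbf g)=\left|\det\begin{pmatrix}B&\mathbf g\\ \mathbf g^T&0\end{pmatrix}\right|,$$
with $\Delta=|\det B|$ when $k=0$.

**Theorem 1.** *Suppose that (M1), (M2) and (N1)–(N5) hold, and fix a sufficiently small $r>0$. The stationary points of $G_n$ in $\mathcal B_r$ lie within $O_p(n^{-1/2})$ of $\theta^*$ and within $O_p(n^{-1})$ of each other. Moreover, $(T_n,N_n,K_n)\Rightarrow(T,N,K)$, where $1\le T<\infty$ a.s. and*
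$$P\{(T,N,K)\in\mathcal A\}=\frac1{|\det H|}\,E\int_{\mathbb R^d}W(v)\,I\{(T(v),N(v),K(v))\in\mathcal A\}\,dv. \tag{4}$$
*The means of the limit satisfy*
$$EK=\frac{\det A}{|\det(A+B)|}, \tag{5}$$
$$EN=\frac1{|\det H|}\sum_{k=0}^d\frac1{k!}\int\Delta(\mathbf g)\,I(B\text{ is positive definite on }\ker\mathbf g^T)\,\nu^{\otimes k}(d\mathbf g), \tag{6}$$
*and $ET$ is given by (6) without the indicator.*

Since $EK>0$, even a saddle point or a maximum of $\Gamma$ produces sample local minima with positive limiting probability. At a minimum of $\Gamma$, uniqueness is decided by $B$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $H$ is positive definite.*

*(i) If $B$ is positive semidefinite, then $T=N=1$ a.s. The probability that the minimizer interpolates $d$ observations tends to $\det A/\det(A+B)$.*

*(ii) If $B$ has a negative eigenvalue, then $P(N\ge2)>0$.*

For a correct model more can be said. Given $\theta_0$, consider the linear quantile regression criterion
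$$G_n^{\theta_0}(\theta)=\sum_{t=1}^n\rho_\tau\big(e_t(\theta_0)-\dot{\tilde q}_t(\theta_0)^T(\theta-\theta_0)\big).$$

**Theorem 3.** *Suppose that (M1), (M2), (N1), (N2) and (N4) hold, and that the model is correct at $\theta^*$. There are constants $r,r_1>0$ such that the following holds with probability tending to one.*

*(i) $G_n$ has exactly one stationary point $\hat\theta_n$ in $\mathcal B_r$. It is a local minimizer with exactly $d$ zero residuals.*

*(ii) For every $\theta_0$ with $|\theta_0-\hat\theta_n|\le r_1$, the minimum of $G_n^{\theta_0}$ over $\mathbb R^d$ is attained, and every minimizer $\theta_1$ satisfies*
$$|\theta_1-\hat\theta_n|\le\min\{\tfrac12|\theta_0-\hat\theta_n|,\ n|\theta_0-\hat\theta_n|^2\}.$$

From any consistent start, $\log_2n+O(1)$ linear quantile regressions therefore bring the error below $1/(2n)$. After that, the convergence is quadratic.

**Remark 1.** Condition (N4) excludes models with a free additive intercept. Some restriction of this kind is needed, since the sample quantile is not unique when $n\tau$ is an integer. The intercept in (2) is not free in this sense, because it also enters the scale.

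**Remark 2.** The theorems treat one critical point of $\Gamma$ at a time and do not determine how many critical points $\Gamma$ has. Formulas (5) and (6) give the means of the limit law. Convergence of $EN_n$ is not claimed.

## 3 Local minima in ARMA-asymmetric GARCH models

In the parametrization of Noh and Lee (2016), the ARMA($P,Q$)-AGARCH($p,q$) model with $q\geq1$ is
$$Y_t=\phi_0+\sum_{j=1}^P\phi_jY_{t-j}+\sum_{i=1}^Q\psi_i\varepsilon_{t-i}+\varepsilon_t,\qquad\varepsilon_t=h_tu_t, \tag{7}$$
$$h_t^2=1+\sum_{i=1}^q\{\gamma_{1i}(\varepsilon_{t-i}^+)^2+\gamma_{2i}(\varepsilon_{t-i}^-)^2\}+\sum_{j=1}^p\beta_jh_{t-j}^2. \tag{8}$$
Let $\varphi$ and $\vartheta$ collect the coefficients in (7) and (8), and let $\theta=(\xi,\varphi^T,\vartheta^T)^T$. Define
$$\phi(z)=1-\sum_{j\ge1}\phi_jz^j,\quad\psi(z)=1+\sum_i\psi_iz^i,\quad\beta(z)=1-\sum_j\beta_jz^j,\quad\gamma_l(z)=\sum_i\gamma_{li}z^i.$$
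Solving the recursions for given observations yields $\varepsilon_t(\varphi)$ and $h_t(\varphi,\vartheta)$. The fitted quantile is
$$q_t(\theta)=Y_t-\varepsilon_t(\varphi)+\xi h_t(\varphi,\vartheta), \tag{9}$$
which depends on the data only through $\mathbf X_t$. We impose two conditions on the parameter value under study.

**(A1)** $\xi\neq0$, all coordinates of $\vartheta$ are positive, $\beta(1)>0$, and $\psi$ has no zero in the closed unit disc.

**(A2)** $\gamma_1$ and $\beta$ have no common zero, and neither do $\phi$ and $\psi$. If $P,Q\ge1$, then $(\phi_P,\psi_Q)\ne(0,0)$.

**Lemma 1.** *Suppose that the data satisfy (M1), that $u_t$ has support $\mathbb R$, and that $\theta^*$ satisfies (A1) and (A2). Then (9) satisfies (N1), (N2) and the second part of (N4) for all $\varrho$ close to one.*

Suppose first that (7)–(8) generate the data. Let $\theta^\circ$ be the true parameter, with $\xi^\circ$ the $\tau$th quantile of $u_t$. We add the following conditions.

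**(A3)** $u_t$ has mean zero, finite variance, support $\mathbb R$, and a bounded continuous density with $f_u(\xi^\circ)>0$. The polynomial $\phi^\circ$ has no zero in the closed unit disc, and $\gamma_1^\circ(1)E(u_t^+)^2+\gamma_2^\circ(1)E(u_t^-)^2<\beta^\circ(1)$.

**(A4)** $\theta^\circ$ is interior to a compact set $\Theta$ on which $\vartheta\ge0$, $\beta(1)>0$, and $\psi$ has no zero in the closed unit disc.

Conditions (A1)–(A4) are implied by those of Theorem 4 of Noh and Lee (2016). Under them, the causal stationary solution exists and has finite variance, and the minimizer of $G_n$ over $\Theta$ converges a.s. to $\theta^\circ$ (their Section 3 and Theorems 1 and 3).

**Theorem 4.** *Suppose that (A1)–(A4) hold at $\theta^\circ$. Then the conclusions of Theorem 3 hold with $\theta^*=\theta^\circ$. With probability tending to one, $\hat\theta_n$ is the unique minimizer of $G_n$ over $\Theta$.*

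**Remark 3.** Noh and Lee (2016) also use the presample values $Y_s=\phi_0/\phi(1)$. Theorem 4 holds for this choice too, as its proof shows.

Now let the data follow any model (3). The long-run violation rate of the fitted quantile is $\tau^*=P(Y_t<q_t(\theta^*))$. Since (9) has no free intercept, $\tau^*$ need not equal $\tau$.

**Theorem 5.** *(i) Suppose that (M1) and (M2) hold, that $f_u>0$, and that $E|Y_t|^{2+\delta}<\infty$ for some $\delta>0$. Fit (9), and let $\theta^*$ be a local minimizer of $\Gamma$ that satisfies (A1) and (A2) and has $H$ positive definite. If $\tau^*\ne\tau$, then $\lim_nP(N_n\ge2)>0$ for all small $r$.*

*(ii) In example (1)–(2), for every sufficiently small $\mu\ne0$, all hypotheses of (i) hold at the minimizer of $\Gamma$ near $\theta^\circ=(\Phi^{-1}(\tau),0,\frac12,\frac12)^T$, where $\Phi$ is the standard normal distribution function.*

## Appendix A: proofs of Theorems 1–3

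Throughout, $C$ and $c$ are generic positive constants. A sequence is *negligible* if it is $O(n^{-a})$ for every $a$. Let $m_t=m(\mathbf X_t)$, and let $\lambda_H$ be the smallest singular value of $H$. Let $S_n(\theta)$ be the element of $\partial G_n(\theta)$ with $a_t=I(e_t(\theta)<0)$ for all $t$.

Lemmas A.1 and A.2 describe the criterion near a fixed point. Lemmas A.3 and A.4 show that this description remains valid where the score is of order one. Lemma A.5 converts it into a count of stationary points.

We repeatedly use one estimate. Suppose that $(\mathbf X,Y)$ and $(\mathbf X',Y')$ have bounded second moments and that $Y$ has a bounded conditional density given $\mathbf X$. Put $\eta^2=E|Y-Y'|^2+E\|\mathbf X-\mathbf X'\|^2$. By (N1), the residuals at any fixed $\theta$ satisfy $E|e-e'|\le C\eta$, so their signs differ with probability at most $C\eta^{1/2}$. The Cauchy–Schwarz inequality then gives
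$$E|\zeta(\theta)-\zeta'(\theta)|\le C\eta^{1/4}. \tag{A.1}$$

Call weights $a_t\in[0,1]$ *$r$-admissible* if $a_t=I(e_t(\theta^*)<0)$ whenever $|e_t(\theta^*)|>4rm_t$.

**Lemma A.1.** *There is a function $\omega$ with $\omega(0+)=0$ such that, for each small $r$, with probability tending to one,*
$$\theta\mapsto n^{-1}\sum_t(a_t-\tau)\dot{\tilde q}_t(\theta)-B\theta$$
*is $\omega(r)$-Lipschitz on $\mathcal B_r$ for all $r$-admissible weights. For $r=n^{-1/4}$, the same holds with some constants $\omega_n\to0$.*

*Proof.* Let $\omega^{(t)}(r)\le Cm_t^2$ be the supremum of the Lipschitz constants in (N2) over $\|\mathbf x'-\mathbf X_t\|\le r$. Deleting the presample values does not increase $\|\mathbf X_t\|$, and it changes $\mathbf X_t$ by $\varrho^{t-1}\|\mathbf X_1\|$ in norm. Hence, apart from finitely many summands, the Lipschitz constant is at most
$$\Big|\frac1n\sum_t\{I(Y_t<q_t(\theta^*))-\tau\}\ddot q(\mathbf X_t)-B\Big|+\frac1n\sum_t\big\{\omega^{(t)}(r)+m_t^2I(|Y_t-q_t(\theta^*)|\le5rm_t)\big\}.$$
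Apply the ergodic theorem, and then dominated convergence as $r\to0$. The last claim follows by monotonicity in $r$. ∎

**Blocks.** Put $\ell=\lceil\log^2n\rceil$ and $b=\ell^3$. Split $\{1,\ldots,n\}$ into consecutive blocks $\mathcal I_0,\ldots,\mathcal I_J$, with $b\le|\mathcal I_0|<2b$ and $|\mathcal I_j|=b$ for $j\ge1$. The last $\ell$ innovations of a block form its *separator*, and the others form its *interior*.

For $t\in\mathcal I_j$ with $j\ge1$, a bar denotes the stationary variable recomputed after all innovations preceding the separator of $\mathcal I_{j-1}$ are replaced by independent copies. New copies are used for each $j$. Each barred block has the stationary law, so averages of integrable functions of $\bar{\mathbf X}_t$ converge in $L^1$. When conditioning barred variables on the past, we include all the copies in the past.

By (M2), (N1) and Markov's inequality, outside an event of negligible probability,
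$$|e_t(\theta)-\bar e_t(\theta)|+|\dot{\tilde q}_t(\theta)-\dot{\bar q}_t(\theta)|+|m_t-\bar m_t|\le n^{-3} \tag{A.2}$$
for all $t\notin\mathcal I_0$ and all $\theta\in\mathcal B_r$.

Let $\Pi_n(\theta)$ be the configuration of the points
$$(y_t,\bar g_t,\bar m_t)=(n\bar e_t(\theta),\dot{\bar q}_t(\theta),\bar m_t),\qquad t\notin\mathcal I_0.$$
We give $\Pi$ a third coordinate as well, by extending $\nu$ to $E[p_tI((g_t,m_t)\in\cdot)]$.

Given $\epsilon>0$, $\kappa\in(0,1)$ and $R\ge1$, put $\delta_i=2m_i\min(2,\kappa m_i)$ and $\langle z\rangle=\max(|z|,R)$. A configuration $\{(y_i,g_i,m_i)\}$ is *$(R,R')$-good* if, for all $|z|\le R'$,
$$\Big|\sum_ig_i\{I(y_i<g_i^Tz)-I(y_i<0)\}-Az\Big|\le\epsilon\langle z\rangle,\qquad\sum_im_iI(|y_i-g_i^Tz|\le\delta_i\langle z\rangle)\le\epsilon\langle z\rangle.$$

**Lemma A.2.** *Let $\theta_n\to\theta^*$.*

*(i) For each $L$, the restriction of $\Pi_n(\theta_n)$ to $\{|y|\le Lm\}$ converges in law to that of $\Pi$, as a finite point process.*

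*(ii) For each $\epsilon$, there is a $\kappa$ such that*
$$\lim_{R\to\infty}\liminf_nP\{\Pi_n(\theta_n)\text{ is }(R,\kappa n)\text{-good}\}=1,\qquad\lim_{R\to\infty}P\{\Pi\text{ is }(R,\infty)\text{-good}\}=1.$$

*Proof.* (i) Let $F\ge0$ be bounded and continuous on $\{|y|\le Lm\}$, and zero elsewhere. Let $c_t\le C\bar m_t/n$ be the conditional mean of $1-e^{-F(y_t,\bar g_t,\bar m_t)}$ given the past. Since $f_u$ is bounded and continuous, $\sum_tc_t\to\int(1-e^{-F})\,dy\,d\nu$ and $\max_tc_t\to0$ in probability.

The partial products of $e^{-F}/(1-c_t)$ form a martingale of mean one. Stop it before $\sum c_t$ exceeds its limit by one or some $c_t$ exceeds $1/2$. Bounded convergence then gives convergence of the Laplace functionals.

(ii) Fix a finite $\kappa$-net of the unit ball. Given $z$, choose a power of two $s$ with $\langle z\rangle\le s<2\langle z\rangle$, and a net point $z_0$ with $|z-sz_0|\le\kappa s$. Then $|g_i^T(z-sz_0)|\le\delta_is$. If $\kappa|A|\le\epsilon/8$, it therefore suffices that $|U_1-sAz_0|\le\epsilon s/8$ and $U_2\le\epsilon s/8$ for all $z_0$ and all such $s\in[R,2\kappa n]$, where
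$$U_1=\sum_t\bar g_t\{I(y_t<s\bar g_t^Tz_0)-I(y_t<0)\},\qquad U_2=\sum_t\bar m_tI(|y_t-s\bar g_t^Tz_0|\le2\delta_ts).$$
A summand is nonzero only if $|y_t|\le9s\bar m_t$, which has conditional probability at most $Cs\bar m_t/n$.

Delete the summands with $\bar m_t>s$. The compensator of $U_2/s$ is then at most $Cn^{-1}\sum_t\bar m_t\delta_t$. That of $U_1/s$ is
$$n^{-1}\sum_t\hat p_t\,\bar g_t\bar g_t^Tz_0\,I(\bar m_t\le s),$$
where $\hat p_t$ averages the conditional density over points within $3\kappa\bar m_t$ of $\bar q_t(\theta^*)$. Take $\kappa$ small and $R$ large. By the law of large numbers and dominated convergence, these compensators are within $\epsilon/16$ of $0$ and $Az_0$, uniformly in $(s,z_0)$, with probability tending to one.

It remains to bound the probability that a deleted summand is nonzero or that a martingale part exceeds $\epsilon s/16$. By a union bound and Chebyshev's inequality, this is at most
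$$C\sum_{s=2^j\ge R}E\big[sm_tI(m_t>s)+s^{-1}m_t^3I(m_t\le s)\big]\le CE[m_t^2\min(1,m_t/R)],$$
which tends to $0$ as $R\to\infty$. The same computation applies to $\Pi$, with means in place of compensators and no upper limit on $s$. ∎

We record a consequence. For $S\in\partial G_n(\theta+z/n)$ with weights $a_t$,
$$S-S_n(\theta)=\sum_t(a_t-\tau)\{\dot{\tilde q}_t(\theta+z/n)-\dot{\tilde q}_t(\theta)\}+\sum_t\{a_t-I(e_t(\theta)<0)\}\dot{\tilde q}_t(\theta). \tag{A.3}$$
Suppose that both points lie in $\mathcal B_r$, and that (A.2) and Lemma A.1 hold with $\omega(r)\le\epsilon$. Suppose also that $\Pi_n(\theta)$ is $(R,R')$-good, with $|z|\le R'\le\kappa n$. The first sum is within $\epsilon|z|$ of $Bz$. For $t\notin\mathcal I_0$ and large $n$,
$$|ne_t(\theta+z/n)-(y_t-\bar g_t^Tz)|\le n^{-2}+\tfrac12\delta_t|z|<\delta_t\langle z\rangle.$$
So $a_t=I(y_t<\bar g_t^Tz)$ outside the band in the definition of goodness, and similarly at $z=0$. It follows that
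$$|S-S_n(\theta)-Hz|\le5\epsilon\langle z\rangle+\sum_{t\in\mathcal I_0}m_t. \tag{A.4}$$
The last sum can be omitted if no $e_t$ with $t\in\mathcal I_0$ vanishes between the two points. Likewise, if $\Pi$ is $(R,\infty)$-good, then
$$|S-v-Hz|\le2\epsilon\langle z\rangle\qquad\text{for all }S\in\partial\mathbb G_v(z). \tag{A.5}$$

Next, let a dagger indicate that $u_0$ is replaced by an independent copy $u_0^\dagger$. Put $D=\sum_{t\ge0}(\zeta_t-\zeta_t^\dagger)$. By (M2) and (A.1), the terms decay geometrically in $L^1$.

**Lemma A.3.** *The sums $n^{-1/2}\sum_{t=1}^n\zeta_t$ converge in law to $N(0,V)$ with $V$ positive definite, and their squares are uniformly integrable. For every $L$, there is $c_L>0$ such that $E(1-\cos\lambda^TD)\ge c_L|\lambda|^2$ for $|\lambda|\le L$.*

*Proof.* Let $P_0=E[\cdot|\mathcal F_0]-E[\cdot|\mathcal F_{-1}]$. We use Hannan's theorem (Hannan, 1973; see also Wu, 2005). It states that if a centered stationary causal sequence satisfies $\sum_{t\ge0}\|P_0\zeta_t\|_2<\infty$, then its normalized sums converge to $N(0,V)$, in law and in second moments. Here $V=\operatorname{Var}D_0$ and $D_0=\sum_{t\ge0}P_0\zeta_t$.

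For a correct model, $P_0\zeta_t=0$ for $t\ge1$. Otherwise, $\|P_0\zeta_t\|_2\le\|\zeta_t-\zeta_t^\dagger\|_2$ decays geometrically, by interpolation between $L^1$ and $L^{2+\delta}$. So the theorem applies. Note that $E[D\mid\mathcal F_0,u_0^\dagger]=D_0-D_0^\dagger$.

Since $p_0>0$, the event
$$q_0(\theta^*)-\eta<Y_0<q_0(\theta^*)<Y_0^\dagger<q_0(\theta^*)+\eta$$
has positive probability given $\mathcal F_{-1}$, for every $\eta>0$. On this event $\zeta_0-\zeta_0^\dagger=g_0$. Applying (M2) and (A.1) conditionally gives
$$E[\,|D-g_0|\mid\mathcal F_0,u_0^\dagger]\le C(\mathbf X_0)\eta^{1/4}\qquad(\eta\le1).$$
Thus $g_0$ lies a.s. in the support of $D$ and in that of $D_0-D_0^\dagger$. By (N4), $V$ is nonsingular, and $P(\lambda^TD\in2\pi\mathbb Z)<1$ for $\lambda\neq0$. The last claim follows by continuity away from $\lambda=0$. Near $\lambda=0$, it follows from $1-\cos x\ge x^2/3$ for $|x|\le1$. ∎

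Call a block $\mathcal I_j$ with $j\ge1$ *exposed* if $|\bar e_t(\theta^*)|\le n^{-1/4}\bar m_t$ for some $t\in\mathcal I_j$. This has probability at most $Cbn^{-1/4}$. Let $\mathcal H=\mathcal H_n$ be the $\sigma$-field generated by:

- the independent copies, the innovations up to the end of $\mathcal I_0$, and all separators;
- the set of exposed blocks and their interiors.

Put
$$\Sigma_j(\theta)=\sum_{t\in\mathcal I_j}\bar\zeta_t(\theta),\qquad\bar S_n(\theta)=\sum_{t\in\mathcal I_0}\{I(e_t(\theta)<0)-\tau\}\dot{\tilde q}_t(\theta)+\sum_{j=1}^J\Sigma_j(\theta).$$
By (A.1), $\sup_\theta E|S_n(\theta)-\bar S_n(\theta)|$ is negligible. The next proof combines the Fourier method of Stone (1965) with conditioning on separating blocks, a device used by Götze and Hipp (1983) and Jirak (2016).

**Lemma A.4.** *Let $\theta_n=\theta^*+n^{-1/2}w_n$ with $w_n\to w$, and let $\mathfrak n_V$ be the $N(0,V)$ density.*

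*(i) For continuous $F$ of compact support, $n^{d/2}E[F(\bar S_n(\theta_n))\mid\mathcal H]\to\mathfrak n_V(Hw)\int F$ in $L^1$.*

*(ii) Outside an event of negligible probability, $\sup_vP(\bar S_n(\theta_n)\in v+[0,1]^d\mid\mathcal H)\le Cn^{-d/2}$, where $C$ does not depend on $\{w_n\}$.*

*Proof.* Given $\mathcal H$, the $\Sigma_j$ are independent. Their conditional laws form a stationary 1-dependent sequence. Also,
$$E|\Sigma_1(\theta_n)-\Sigma_1(\theta^*)|\le Cbn^{-1/2}. \tag{A.6}$$

*Conditional normality.* Restart the recursion from the zero state at the beginning of $\mathcal I_1$, and drop the last $\ell$ summands. This changes $\Sigma_1(\theta^*)$ by $O(\ell)=o(\sqrt b)$ in $L^1$ and leaves a function of the interior alone. Since exposure has vanishing probability, Lemma A.3 shows that the conditional law of $\Sigma_1(\theta^*)/\sqrt b$ tends to $N(0,V)$ in probability. By (A.6), so does that of $\Sigma_1(\theta_n)/\sqrt b$.

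By uniform integrability, the conditional mean of $\Sigma_1(\theta^*)/\sqrt b$ tends to $0$ in $L^2$, and its conditional variance tends to $V$ in $L^1$. The conditional means are centered and 1-dependent, so their sum over $j$ is $o_p(\sqrt n)$. Uniform integrability also gives the conditional Lindeberg condition.

Finally, (A.4) with arbitrary $\epsilon$ yields $S_n(\theta_n)=S_n(\theta^*)+\sqrt nHw+o_p(\sqrt n)$. Hence the conditional law of $\bar S_n(\theta_n)/\sqrt n$ tends to $N(Hw,V)$ in probability.

*Characteristic functions.* Put $\chi_j(\lambda)=E[e^{i\lambda^T\Sigma_j(\theta_n)}\mid\mathcal H]$. By 1-dependence,
$$E\Big|\prod_j\chi_j\Big|^{2\ell}\le(E|\chi_1|^{2\ell})^{\lfloor J/2\rfloor}.$$

First let $|\lambda|\le b^{-1/2}$. For a conditionally independent copy $\Sigma_1'$, we have $1-|\chi_1|^2=E[1-\cos\lambda^T(\Sigma_1-\Sigma_1')\mid\mathcal H]$. By conditional normality, this is at least $cb|\lambda|^2$ with probability at least $1/2$. Therefore
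$$E|\chi_1|^{2\ell}\le\tfrac12+\tfrac12e^{-c\ell b|\lambda|^2}\le e^{-c'\min(1,\ell b|\lambda|^2)}.$$

Now let $b^{-1/2}\le|\lambda|\le L$. Resample the first innovation of $\mathcal I_1$, obtaining $\Sigma_1^\dagger$. This leaves $\chi_1$ unchanged unless one of the two versions of the block is exposed. Hence
$$2E\{1-\cos\lambda^T(\Sigma_1-\Sigma_1^\dagger)\}=E\big|e^{i\lambda^T\Sigma_1}-e^{i\lambda^T\Sigma_1^\dagger}\big|^2\le4E(1-|\chi_1|^2)+Cbn^{-1/4}.$$
By (A.6), $\Sigma_1-\Sigma_1^\dagger$ is within $Cbn^{-1/2}$ in $L^1$ of a copy of $D$. Lemma A.3 thus gives $E|\chi_1|^2\le1-c_L'/b$.

Combining the two ranges, for large $n$,
$$\Big\|\prod_j\chi_j(\lambda)\Big\|_{2\ell}\le e^{-cn|\lambda|^2}+e^{-\sqrt n},\qquad|\lambda|\le L. \tag{A.7}$$

*Conclusion.* Fourier inversion, conditional normality and (A.7) give (i) for integrable $F$ whose Fourier transform has compact support. Any continuous $F$ of compact support lies between two such functions with arbitrarily close integrals. This proves (i).

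By Esseen's concentration inequality, the supremum in (ii) is at most $C\int_{|\lambda|\le1}|\prod_j\chi_j|\,d\lambda$. By (A.7), the $L^{2\ell}$ norm of this bound is at most $C'n^{-d/2}$. It therefore exceeds $eC'n^{-d/2}$ with probability at most $e^{-2\ell}$. ∎

Consider now a function $\mathbb G=l_0+\sum_{i=1}^Ml_i^+$, where $l_0$ is quadratic with Hessian $B$ and $l_i(z)=g_i^Tz-y_i$. On bounded sets, $\mathbb G_v$ has this form. At a stationary point, let $\mathcal K=\{i\ge1:l_i=0\}$ and $\mathbf g=(g_i)_{i\in\mathcal K}$. The point is *regular* if $\Delta(\mathbf g)\ne0$ and the weights $a_i$, $i\in\mathcal K$, that produce the zero subgradient lie in $(0,1)$. The condition $\Delta(\mathbf g)\ne0$ means that $\mathbf g$ has full column rank and the form $B$ is nondegenerate on $\ker\mathbf g^T$.

**Lemma A.5.** *Suppose that all stationary points of $\mathbb G$ in a closed ball are regular and interior. Let $\mathbb G_n=l_{n0}+\sum_{i=1}^Ml_{ni}^+$. Suppose that each $l_{ni}-l_i$ tends to $0$ in $C^1$ on the ball, and that the Lipschitz constant of its gradient tends to $0$. Then, for large $n$:*

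*(i) The stationary points of $\mathbb G_n$ correspond one-to-one to those of $\mathbb G$. They have the same sets $\mathcal K$, and they converge together with their subdifferentials.*

*(ii) Such a point is a local minimizer if and only if $B$ is positive definite on $\ker\mathbf g^T$.*

*Proof.* (i) A limit of stationary points of $\mathbb G_n$ is stationary for $\mathbb G$. The weights converge, because the limiting weights are unique. These lie in $(0,1)$, so the sets $\mathcal K$ eventually agree.

Near a regular point, stationarity therefore means that $(z,(a_i)_{i\in\mathcal K})$ solves $\nabla\mathcal L_n(z)=0$ and $l_{ni}(z)=0$ for $i\in\mathcal K$, where
$$\mathcal L_n=l_{n0}+\sum_{i\notin\mathcal K}l_{ni}^++\sum_{i\in\mathcal K}a_il_{ni}.$$
This is an invertible affine system plus a perturbation whose size and Lipschitz constant tend to $0$. By the contraction principle, it has exactly one nearby solution, with first component $z_n$.

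(ii) With the weights fixed at this solution, uniformly over small $u$,
$$\mathcal L_n(z_n+u)-\mathcal L_n(z_n)=\tfrac12u^TBu+o(1)|u|^2.$$
Moreover, $\mathbb G_n-\mathcal L_n\ge c\sum_{i\in\mathcal K}|l_{ni}|$, and this difference vanishes on the manifold $\{l_{ni}=0,\ i\in\mathcal K\}$.

If $B$ is positive definite on $\ker\mathbf g^T$, then $B+2C\mathbf g\mathbf g^T$ is positive definite for some $C$. Since $c|l_{ni}|\ge Cl_{ni}^2$ near $z_n$, the point is a strict local minimizer. Otherwise, $B$ has a negative direction in $\ker\mathbf g^T$. The tangent space of the manifold converges to $\ker\mathbf g^T$, so $\mathbb G_n$ decreases along a curve in it. ∎

**Proof of Theorem 1.** Let $\mathsf Q$ be the product of the law of $\Pi$ and Lebesgue measure in $v$.

*Step 1: the limit.* The Mecke equation (Last and Penrose, 2017, Chapter 4) states that the expected sum over ordered $k$-tuples of distinct points of $\Pi$ is obtained by adding $k$ points to $\Pi$ and integrating them against the intensity.

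Fix $\Pi$ and the gradients $\mathbf g=(g_1,\ldots,g_k)$ of the added points. Let $z$ lie on no hyperplane of $\Pi$. Then $z$ is stationary, with these $k$ residuals zero and with weights $a\in[0,1]^k$, exactly when
$$(v,y_1,\ldots,y_k)=(-Bz-\mathbf ga+c(z),\ \mathbf g^Tz).$$
Here $c(z)$ is piecewise constant. As a map of $(z,a)$, this is piecewise affine with Jacobian $\Delta(\mathbf g)$.

The area formula has two consequences. First, $\mathsf Q$-a.e., all stationary points are regular and avoid any given Lebesgue null set. They are therefore locally finite, and finite in number by (A.5). Second, the $\mathsf Q$-integral of the number of stationary points in $[0,1)^d$ with $k$ zero residuals is
$$\frac1{k!}\int\Delta(\mathbf g)\,\nu^{\otimes k}(d\mathbf g). \tag{A.8}$$
By Lemma A.5(ii), local minimizers are counted by inserting the indicator in (6). For $k=d$, we have $\Delta=(\det\mathbf g)^2$, and (A.8) equals $\det A$ by the Cauchy–Binet formula.

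Moving the origin to $j\in\mathbb Z^d$ replaces $y_i$ by $y_i-g_i^Tj$ and translates $v$ by a function of $\Pi$. This preserves $\mathsf Q$. Let $W^{(j)}$ be the fraction of stationary points in $j+[0,1)^d$, and $N^{(j)}$ the number of local minimizers there. The usual mass transport argument gives
$$\int WN\,d\mathsf Q=\sum_j\int W^{(0)}N^{(j)}\,d\mathsf Q=\sum_j\int W^{(-j)}N^{(0)}\,d\mathsf Q=\int N^{(0)}\,d\mathsf Q.$$
The same holds for $T$ and $K$. So the formulas for the means follow from (4) and (A.8).

Next, the variables $\int W^{(j)}(v)\,dv$ are identically distributed and integrable. Their averages over $j\in\{0,\ldots,k-1\}^d$ are thus uniformly integrable. Their sum is at most the volume of the set of $v$ for which $[0,k)^d$ contains a stationary point. By (A.5) with arbitrary $\epsilon$, this volume is at most $(|\det H|+o_p(1))k^d$. Hence
$$\int W\,d\mathsf Q\le|\det H|. \tag{A.9}$$

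*Step 2: localization.* Fix $\epsilon=\lambda_H/20$, the corresponding $\kappa$, and $r\le\kappa$ with $\omega(r)\le\epsilon$. By (A.4) at $\theta^*$, (A.1) and Lemma A.3,
$$|S-nH(\theta-\theta^*)|\le\tfrac14\lambda_Hn|\theta-\theta^*|+O_p(\sqrt n), \tag{A.10}$$
uniformly over $\theta\in\mathcal B_r$ and $S\in\partial G_n(\theta)$. So all stationary points are within $O_p(n^{-1/2})$ of $\theta^*$.

With probability tending to one, $\theta\mapsto\theta-(nH)^{-1}\partial G_n(\theta)$ maps $\mathcal B_r$ into itself. It has a closed graph and nonempty convex values. By Kakutani's fixed point theorem, $T_n\ge1$.

Choose an increasing function $\Psi\ge2$ with $\Psi(\infty)=\infty$ and $E[m_t^2\Psi(m_t)]<\infty$. Put $L_n=n^{-1}\sum_{t\notin\mathcal I_0}\bar m_t^2\Psi(\bar m_t)$. Call $\theta^*+n^{-1}\mathbb Z^d$ the *grid*. Let $\Omega_n$ be the event on which:

- (A.2) and both bounds of Lemma A.1 hold, and $\max_tm_t^2\le n\omega_n$;
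- $|S_n-\bar S_n|\le1/n$ at every grid point in $\mathcal B_r$;
- no $e_t$ with $t\in\mathcal I_0$ vanishes within $n^{-1/4}$ of $\theta^*$;
- $T_n\ge1$, and all stationary points in $\mathcal B_r$ are within $n^{-2/5}$ of $\theta^*$;
- the event $\Omega_n'=\{E[L_n\mid\mathcal H]\le E[m_t^2\Psi(m_t)]+1\}$ occurs.

If $\omega_n\to0$ slowly enough, then $P(\Omega_n)\to1$.

*Step 3: an upper bound for one cell.* Take grid points $\theta_n=\theta^*+n^{-1/2}w_n$ with $w_n\to w$. Let $W_n$ be the fraction of stationary points in the cell $\theta_n+n^{-1}[0,1)^d$. If $T_n=\infty$, let $W_n$ be the indicator that the cell contains one.

For large $n$, every point of $\Pi_n(\theta_n)$ with $|y_t|\le5n^{2/3}\bar m_t$ belongs to an exposed block. So this part of the configuration is $\mathcal H$-measurable. Put $\mathcal J=\{t:|y_t|\le2\sqrt d\,\bar m_t\}$.

On $\Omega_n\cap\{W_n>0\}$, (A.3) places $\bar S_n(\theta_n)$ within a bounded distance of the set $\sum_{t\in\mathcal J}[-1,1]\bar g_t$. This neighborhood is covered by $CZ_n$ unit cubes, where $Z_n=\prod_{t\in\mathcal J}(C\bar m_t)$. Lemma A.4(ii) gives, for every $E_n\in\mathcal H$,
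$$n^{d/2}P(\Omega_n\cap E_n\cap\{W_n>0\})\le CE[Z_nI(\Omega_n'\cap E_n)]+o(1). \tag{A.11}$$

The variables $Z_nI(\Omega_n')$ are uniformly integrable. To see this, let $Z_n'=Z_n\prod_{t\in\mathcal J}\Psi(\bar m_t)$. The conditional probability of $t\in\mathcal J$ given the past is at most $C\bar m_t/n$. Successive conditioning therefore gives $E[Z_n'e^{-C'L_n}]\le1$. Since $Z_n'$ is $\mathcal H$-measurable, Jensen's inequality yields $E[Z_n'I(\Omega_n')]\le C$. Finally, a large $Z_n$ requires many factors or one large factor, so $Z_n'/Z_n\to\infty$ as $Z_n\to\infty$.

Take $E_n$ to be the event that $\Pi_n(\theta_n)$ is not $(R,n^{2/3})$-good. By Lemma A.2(ii), the limit superior of (A.11) tends to $0$ as $R\to\infty$. The bounds used do not depend on the sequence $\{w_n\}$.

*Step 4: the limit for one cell.* Let $R>2\sqrt d$, and work on $\Omega_n\cap E_n^c\cap\{W_n>0\}$ in the coordinate $z=n(\theta-\theta_n)$. There is a stationary point $z_1$ with $|z_1|\le\sqrt d$. By (A.4), $|\bar S_n(\theta_n)|\le CR$. A stationary point with $|z|\ge R$ would satisfy $|H(z-z_1)|\le\lambda_H|z|/2$, which is impossible. So all stationary points lie in $|z|<R$.

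Let $\Pi_n^R$ be the restriction of $\Pi_n(\theta_n)$ to $\{|y|\le2Rm\}$. By Lemmas A.2(i) and A.4(i), the measures
$$n^{d/2}P\{(\Pi_n^R,\bar S_n(\theta_n))\in\cdot\}$$
converge weakly on $\{|v|\le CR\}$ to $\mathfrak n_V(Hw)$ times the corresponding image of $\mathsf Q$.

Suppose that $(\Pi_n^R,\bar S_n(\theta_n))$ converges along a sequence of sample points in $\Omega_n$, to a limit in which no $y_i$ is zero. Since $\rho_\tau(e)=\tau e+(-e)^+$, the functions $n\{G_n(\theta_n+z/n)-G_n(\theta_n)\}$ then converge to $\mathbb G_v$ on $|z|\le R$ in the sense of Lemma A.5. Indeed, only residuals in $\Pi_n^R$ can vanish there. The gradients of the corresponding functions $-ne_t(\theta_n+z/n)$ are $\omega_n$-Lipschitz, and Lemma A.1 controls the remaining smooth part.

Let $\sigma_n$ be the largest radius of a ball about $0$ contained in $\partial G_n$ at a stationary point. Define $\sigma$ for $\mathbb G_v$ likewise. Put $\mathbf N_n=(T_n,N_n,K_n,\sigma_n)$, define $\mathbf N$ accordingly, and let $\mathcal A\subset[0,\infty]^4$ be closed.

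Let $\Xi_n(\pi,v)$ be the supremum of $W_nI(\mathbf N_n\in\mathcal A)$ over the sample points in $\Omega_n\cap E_n^c$ with $(\Pi_n^R,\bar S_n(\theta_n))=(\pi,v)$, and $0$ if there are none. By Step 1 and Lemma A.5, for $\mathsf Q$-almost every limit of $(\pi_n,v_n)$,
$$\limsup_n\Xi_n(\pi_n,v_n)\le W^RI(\mathbf N^R\in\mathcal A).$$
The superscript means that only stationary points in $|z|\le R$ are counted.

Apply the portmanteau theorem to the upper semicontinuous envelopes of $\sup_{k\ge n}\Xi_k$. Then let $R\to\infty$, using Step 3 and dominated convergence with the bound (A.8). We obtain
$$\limsup_nn^{d/2}E[I(\Omega_n)W_nI(\mathbf N_n\in\mathcal A)]\le\mathfrak n_V(Hw)\int WI(\mathbf N\in\mathcal A)\,d\mathsf Q. \tag{A.12}$$

*Step 5: summation.* Since $\{w_n\}$ was arbitrary, (A.12) holds uniformly over bounded $w$. On $\Omega_n$, the weights $W_n$ of all cells sum to at least one. Sum (A.12) over the grid points with $|w|\le L$, whose spacing in $w$ is $n^{-1/2}$. Let $L\to\infty$, using Step 2 and $\int\mathfrak n_V(Hw)\,dw=|\det H|^{-1}$. This gives
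$$\limsup_nP(\mathbf N_n\in\mathcal A)\le|\det H|^{-1}\int WI(\mathbf N\in\mathcal A)\,d\mathsf Q.$$
By (A.9) and the choice $\mathcal A=[0,\infty]^4$, the right side defines a probability measure. Hence $\mathbf N_n$ converges in law to it, which proves (4).

Summing (A.11) in the same way gives
$$\lim_{R\to\infty}\limsup_nP\{\text{some stationary point lies in a cell whose }\Pi_n\text{ is not }(R,n^{2/3})\text{-good}\}=0. \tag{A.13}$$
Together with Step 4, this shows that the stationary set has diameter $O_p(1/n)$. ∎

**Proof of Theorem 2.** (i) The function $\mathbb G_v$ is convex. Its stationary set is convex and $\mathsf Q$-a.e. finite, so it consists of a single minimizer when nonempty. Then $K\in\{0,1\}$, and (5) gives the last claim.

(ii) By shift invariance, it suffices to show that $\mathsf Q(N\ge2)>0$. Choose linearly independent $g_1,\ldots,g_d$ in the support of $\nu$. In the coordinates $s_i=g_i^Tz$, write $\frac12z^TBz=\mathfrak q(s)$.

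Let $\mathcal M$ be a minimal set of coordinates on whose span $\mathfrak q$ takes a negative value, and assume that $1\in\mathcal M$. Put $\eta_i=\eta$ for $i\in\mathcal M$ and $\eta_i=0$ otherwise. Up to an affine function, the $2d$ points $(\pm\eta_i,g_i)$ generate
$$F(s)=\mathfrak q(s)+\sum_i(|s_i|-\eta_i)^+.$$

Take $\eta>0$ so small that the partial derivatives of $\mathfrak q$ are bounded by $1/2$ on the cube $[-2\eta,2\eta]^d$. On this cube,
$$F(s)\ge\mathfrak q(s')+\tfrac12\sum_i|s_i-s_i'|,$$
where $s'$ is the projection of $s$ onto the box $\prod_i[-\eta_i,\eta_i]$.

The minimum of $\mathfrak q$ on the box is negative and is attained at two points $\pm s^0$. By minimality of $\mathcal M$, we have $\mathfrak q\ge0$ on the part of the box with $s_1=0$. So $s^0$ and $-s^0$ lie in the interiors of the two halves of the cube cut by $s_1=0$. Moreover, $F>F(s^0)$ on the boundary of each half.

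Every continuous function uniformly close to $F$ therefore has a local minimizer in each half. With positive probability, exactly $2d$ hyperplanes of $\Pi$ meet the cube, and they are as close as we wish to the prescribed ones. On this event, $N(v)\ge2$ for an open set of $v$. ∎

**Proof of Theorem 3.** Here $B=0$, so (i) follows from Theorem 2(i). A regular point with $d$ zero residuals has $\sigma>0$. Hence Step 5 gives $1/\sigma_n=O_p(1)$.

For $\theta,\theta_0\in\mathcal B_{r'}$, there are $r'$-admissible weights such that
$$G_n(\theta)-G_n^{\theta_0}(\theta)=\sum_t(a_t-\tau)\{\tilde q_t(\theta)-\tilde q_t(\theta_0)-\dot{\tilde q}_t(\theta_0)^T(\theta-\theta_0)\}.$$
Indeed, $\tau-a_t$ can be taken as the mean slope of $\rho_\tau$ between the two residuals. By Lemma A.1,
$$|G_n(\theta)-G_n^{\theta_0}(\theta)|\le\omega n|\theta-\theta_0|^2, \tag{A.14}$$
where $\omega=\omega(r')$ for fixed $r'$, and $\omega=\omega_n$ for $r'=n^{-1/4}$.

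By (A.13), for large $R$ the following argument applies with probability arbitrarily close to one. Put $x=|\theta-\hat\theta_n|$. The convex function $G_n^{\hat\theta_n}$ has subdifferential $\partial G_n(\hat\theta_n)$ at $\hat\theta_n$. So (A.14) gives
$$G_n(\theta)-G_n(\hat\theta_n)\ge\sigma_nx-\omega_nnx^2\ge\tfrac12\sigma_nx,\qquad x\le4R/n. \tag{A.15}$$
For $\theta\in\mathcal B_r$ with $x\ge2R/n$, every $S\in\partial G_n(\theta)$ satisfies $S^T(\theta-\hat\theta_n)\ge\frac12\lambda_Hnx^2$. When $x\le\frac12n^{-1/3}$, this follows from (A.4) at the cell of $\hat\theta_n$. For larger $x$, it follows from (A.10). Integrating along rays gives
$$G_n(\theta)-G_n(\hat\theta_n)\ge\tfrac18\lambda_Hnx^2,\qquad x\ge4R/n. \tag{A.16}$$

Choose $r_1\le r/2$ with $\omega(2r_1)<\lambda_H/128$. Let $0<x_0=|\theta_0-\hat\theta_n|\le r_1$, and consider the sphere $x=\min(x_0/2,nx_0^2)$. On it, (A.14) yields
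$$G_n^{\theta_0}(\theta)-G_n^{\theta_0}(\hat\theta_n)\ge G_n(\theta)-G_n(\hat\theta_n)-4\omega nx_0^2.$$
If $x_0\ge8R/n$, then $x=x_0/2$, and the right side is positive by (A.16). Otherwise, $nx_0^2\le16Rx$ and we may take $\omega=\omega_n$, so the right side is positive by (A.15). By convexity, $G_n^{\theta_0}$ attains its minimum, and does so only inside the sphere. The case $x_0=0$ follows from $\sigma_n>0$. ∎

## Appendix B: proofs for ARMA-AGARCH models

**Proof of Lemma 1.** Write $\gamma_l(z)/\beta(z)=\sum_{k\ge1}c_{lk}z^k$. Then $h_t(\varphi,\vartheta)=\|\mathbf v^+\|_{\ell^2}$, where
$$\mathbf v=\big(\beta(1)^{-1/2},\ (c_{1k}^{1/2}\varepsilon_{t-k}(\varphi))_{k\ge1},\ (-c_{2k}^{1/2}\varepsilon_{t-k}(\varphi))_{k\ge1}\big).$$
Coordinates with $c_{lk}\equiv0$ are omitted.

Each $c_{lk}$ is a polynomial in $\vartheta$ of degree at most $k$, with nonnegative coefficients. Near $\theta^*$, its derivatives of order $j\le3$ are therefore bounded by $Ck^jc_{lk}$. It follows that $c_{lk}^{1/2}$, like the $k$th Taylor coefficient of $\phi/\psi$, is $O(\varrho_0^k)$ together with three derivatives, for some $\varrho_0<1$.

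Take $\varrho>\varrho_0$. Then $\mathbf v$ and $Y_t-\varepsilon_t(\varphi)$, together with three derivatives in $\theta$, are affine functions of $\mathbf x\in\mathbb X$ bounded by $C(1+\|\mathbf x\|)$. The gradient $\mathbf v^+/\|\mathbf v^+\|_{\ell^2}$ of the outer function is bounded and Lipschitz on the set where the first coordinate is at least one. This gives (N1).

For almost every $\theta$,
$$\ddot h_t=h_t^{-1}\Big\{\sum_iv_i^+\ddot v_i+\sum_iI(v_i>0)\dot v_i\dot v_i^T-\dot h_t\dot h_t^T\Big\}.$$
The right side is jointly continuous at $(\mathbf x,\theta^*)$ if no $\varepsilon_{t-k}(\varphi^*)$ vanishes. This holds a.s., since the observations have conditional densities. Thus (N2) holds.

Suppose next that $\lambda^Tg_t\in\mathbb Z$ a.s. The law of $\mathbf X_t$ has full support in $\mathbb X$. Indeed, its first $k$ coordinates have full conditional support, and the rest has norm $\varrho^k\|\mathbf X_{t-k}\|$. By continuity and connectedness, $\lambda^T\dot q(\cdot,\theta^*)$ equals a constant $c$ on $\mathbb X$.

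Let $\partial$ denote differentiation at $\theta^*$ in the direction $\lambda$. By (9),
$$\partial(\xi^2h_t^2)=2\xi h_t(c+\partial\varepsilon_t)\qquad\text{on }\mathbb X. \tag{B.1}$$
Following the identification technique of Noh and Lee (2016), vary $Y_{t-1}$ alone, so that $x=\varepsilon_{t-1}$ ranges over $(0,\infty)$. The left side of (B.1) is a polynomial in $x$, and $c+\partial\varepsilon_t$ is affine in $x$. However, $h_t=(\gamma_{11}x^2+C')^{1/2}$ with $C'\ge1$ is not rational. Hence $c+\partial\varepsilon_t\equiv0$ and $\partial(\xi^2h_t^2)\equiv0$ on $\mathbb X$. The coefficient of $x$ in the latter is $2\xi^2\gamma_{11}\partial\varepsilon_{t-1}=-2\xi^2\gamma_{11}c$, so $c=0$.

Now $\partial\varepsilon_t\equiv0$ gives $\psi\,\partial\phi=\phi\,\partial\psi$ and $\partial(\phi_0/\psi(1))=0$. By coprimality, $\partial\phi=\varkappa\phi$ and $\partial\psi=\varkappa\psi$ for a polynomial $\varkappa$ with $\varkappa(0)=0$. Comparing degrees and using (A2) forces $\varkappa=0$. So the $\varphi$-part of $\lambda$ vanishes.

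Varying $Y_{t-1},Y_{t-2},\ldots$ in turn in $\partial(\xi^2h_t^2)\equiv0$ gives
$$\partial(\xi^2\gamma_l/\beta)=0\quad(l=1,2),\qquad\partial(\xi^2/\beta(1))=0.$$
By (A2), $\beta$ divides $\partial\beta$. The latter has degree at most $p=\deg\beta$ and vanishes at $0$, so $\partial\beta=0$. It follows that $\partial\xi=0$, and then that $\partial\gamma_l=0$. Thus $\lambda=0$. ∎

**Proof of Theorem 4.** Condition (M1) holds, and $p_t=f_u(\xi^\circ)/h_t>0$. In view of Lemma 1, only (M2) remains.

Consider two paths started from $\mathbf x$ and $\mathbf x'$, and put $d_t=E(h_t-h_t')^2$. For $s\ge0$, we have $\varepsilon_s^\pm-(\varepsilon_s')^\pm=(h_s-h_s')u_s^\pm$. The triangle inequality in $\ell^2$ therefore gives
$$d_t\le\sum_{k=1}^t\alpha_kd_{t-k}+C\varrho_0^{2t}\|\mathbf x-\mathbf x'\|^2,\qquad\alpha_k=c_{1k}^\circ E(u_t^+)^2+c_{2k}^\circ E(u_t^-)^2.$$
By (A3), $\sum_k\alpha_k<1$. Choose $\varrho_2\in(\varrho_0^2,1)$ with $\sum_k\alpha_k\varrho_2^{-k}<1$. Induction gives $d_t\le C\varrho_2^t\|\mathbf x-\mathbf x'\|^2$. The causal recursion (7) transfers this geometric decay to $E|Y_t-Y_t'|^2$, which is (M2).

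Theorem 3 now applies. By consistency, every minimizer over $\Theta$ eventually lies in $\mathcal B_r$ and is stationary, so it equals $\hat\theta_n$. The initial values enter the consistency proof of Noh and Lee (2016) only through $\sum_t\sup_\Theta|q_t-\tilde q_t|<\infty$. This holds for zero initial values, by the geometric decay of the filters.

Finally, the presample values of Remark 3 change $\mathbf v$ and $\varepsilon_t(\varphi)$, together with two derivatives, by $O(\varrho^t)$. The bounds on $\tilde q_t$ used in Appendix A are therefore unchanged, and so is the continuity argument for Lemma A.1. ∎

**Proof of Theorem 5.** (i) By Lemma 1, Theorem 2 applies. Since (9) is linear in $\xi$, we have $B_{\xi\xi}=0$. Moreover,
$$\frac{\partial q_t}{\partial\phi_0}=\frac1{\psi(1)}+\xi\frac{\partial h_t}{\partial\phi_0},\qquad\frac{\partial^2q_t}{\partial\xi\,\partial\phi_0}=\frac{\partial h_t}{\partial\phi_0}.$$
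The $\phi_0$-coordinate of $E\zeta_t=0$ thus gives
$$B_{\xi\phi_0}=\frac{\tau-\tau^*}{\xi^*\psi^*(1)}\ne0.$$
So $B$ has a negative principal minor of order two, and hence a negative eigenvalue. Theorem 2(ii) completes the proof.

(ii) The map $y\mapsto(1+y^2/2)^{1/2}$ is $2^{-1/2}$-Lipschitz, and $E(u_t/\sqrt2)^4=3/4$. So (1) is a contraction in $L^4$. Conditions (M1) and (M2) hold, and the stationary solution is continuous in $\mu$ in $L^4$.

By the bounds in Lemma 1, the gradient and Hessian of $\Gamma$ are jointly continuous in $(\theta,\mu)$ near $(\theta^\circ,0)$. At that point they equal $0$ and the positive definite matrix $A$. For small $\mu$, there is therefore a unique nearby minimizer $\theta^*$. It satisfies (A1) and (A2), and its Hessian is positive definite.

For every $\mu$, we have $q_t(\theta^\circ)=\xi^\circ h_t$ with $h_t=(1+Y_{t-1}^2/2)^{1/2}$. Hence
$$\nabla\Gamma(\theta^\circ)=E[\{\Phi(\xi^\circ-\mu/h_t)-\tau\}\dot q_t(\theta^\circ)]=-\mu E[p_tg_t]+o(\mu).$$
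Here and below, $p_t$, $g_t$ and $A$ are taken at $(\theta^\circ,0)$. It follows that $\theta^*=\theta^\circ+\mu A^{-1}E[p_tg_t]+o(\mu)$. Expanding $\tau^*=E\,\Phi((q_t(\theta^*)-\mu)/h_t)$ gives
$$\tau^*-\tau=\mu\{E[p_tg_t]^TA^{-1}E[p_tg_t]-Ep_t\}+o(\mu)=-\mu\min_\lambda E[p_t(1-\lambda^Tg_t)^2]+o(\mu).$$
The minimum is positive by (N4). Therefore $\tau^*\ne\tau$ for all small $\mu\ne0$. ∎
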